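# Zero-Rate Compressibility Analysis of Asymptotically Mean Stationary Processes: Sharp Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asymptotically mean stationary (AMS) ergodic process whose stationary marginal has infinite $p$-th moment is known to be $\ell_p$-compressible: any positive fraction of its first $n$ coefficients gives a vanishing relative error. This work studies how far that fraction can be reduced. Let $0<q<p$, and suppose that the stationary marginal is not concentrated at zero and has finite moments of all orders below $q$. We prove that, for each fixed $k$, the upper limit in $n$ of the relative best $k$-term error is almost surely at least $(k+1)^{1/p-1/q}$, whatever the dependence. For each $k$ this value is attained. No single process attains it for all large $k$, and we compute the exact factor $C_{p,q}>1$ that is lost. Both constants remain optimal when a marginal with a power tail of index $q$ is prescribed. For a power tail of index $p$ and $n^\theta$ coefficients, $0<\theta<1$, the smallest possible upper limit is $(1-\theta)^{1/p}$.

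## 1. Introduction

Heavy-tailed random sequences are standard models for signals that are well represented by a few coefficients. Amini et al. [1] and Gribonval et al. [2] made this precise for i.i.d. processes, using the error of the best $k$-term approximation of a block relative to the norm of that block. Silva and Derpich [3] treated stationary ergodic processes.

Silva [4] extended the analysis to AMS processes. For these, the relative error converges almost surely whenever $k_n/n\to r>0$. In the ergodic case, leaving aside a marginal concentrated at zero, the limit vanishes for every $r>0$ exactly when the stationary marginal has infinite $p$-th moment. All such processes therefore have the same error curve. The curve does not say whether a given accuracy needs ten coefficients, $\sqrt n$ coefficients, or almost a linear number.

The regime $k_n=o(n)$ has been studied under specific models of dependence. For i.i.d. sequences, the share of the largest terms in a sum is a classical subject [5, 6, 7]. Laws of large numbers for sums with their largest terms removed are known for several dynamical systems, including irrational rotations [8] and exponentially mixing systems [9]. For an arbitrary ergodic system, [8] shows that some sublinear amount of trimming gives a strong law. Here we ask for the smallest relative error that *any* dependence structure can achieve.

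### 1.1 Contributions of this Work

The first main result (Theorem 1) concerns a fixed number $k$ of coefficients. For an AMS ergodic process with a non-zero stationary marginal whose moments of order below $q<p$ are finite, it bounds the upper limit of the relative error from below by $(k+1)^{1/p-1/q}$. It also shows that an explicit factor $C_{p,q}>1$ is lost asymptotically along infinitely many $k$.

The second result (Theorem 2) shows that both constants are optimal, even among stationary ergodic processes with a prescribed power-tailed marginal, such as a Student law.

The third result (Theorem 3) gives the sharp lower bound for $n^\theta$ coefficients at the critical tail index $p$. It also shows that no non-zero marginal guarantees any accuracy for a prescribed budget $k_n=o(n)$.

The main technical step proves that the errors of such a process dominate the power sums of the gaps of a sequence of points in $[0,1]$. This connects compressibility with the stick-breaking problem of de Bruijn and Erdős [10]; see [11] for a recent account.

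### 1.2 Organization of the Paper

Section 2 introduces the zero-rate errors. Sections 3 and 4 state the results, and Section 5 discusses them. Section 6 constructs the extremal processes. Sections 7–9 prove the theorems, and the Appendices prove the supporting lemmas.

## 2. Preliminaries

For $x^n\in\mathbb R^n$, let $\sigma_p(k,x^n)$ be the $\ell_p$-norm of $x^n$ after its $k$ entries of largest modulus are removed. As in [4], put
$$\tilde\sigma_p(k,x^n)=\sigma_p(k,x^n)/\|x^n\|_{\ell_p},$$
with the value $0$ if $x^n=0$ or $k\ge n$.

For a process $\mathbf X=(X_i)_{i\ge1}$ and an integer interval $I$, write $S(I)=\sum_{i\in I}|X_i|^p$. Let $R_k(I)$ be this sum without its $k$ largest terms. For $I=[1,n]$ we write $S_n$ and $R_{k,n}$, so that $\tilde\sigma_p(k,X^n)^p=R_{k,n}/S_n$. The binary entropy is $h(a)=-a\ln a-(1-a)\ln(1-a)$.

### 2.1 AMS Processes

Let $T$ be the shift. A process distribution $\mu$ is *AMS* if $\frac1n\sum_{i=0}^{n-1}\mu(T^{-i}F)$ converges for every event $F$. The limit $\bar\mu$ is a stationary probability, called the stationary mean [12]. Its one-dimensional marginal is $\bar\mu_1$.

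The process is *ergodic* if invariant events have probability $0$ or $1$. By definition, $\mu$ and $\bar\mu$ agree on invariant events.

**Definition 1.** The class $\mathcal M_q$ consists of the AMS ergodic distributions with $\bar\mu_1\ne\delta_0$ and $\int|x|^s\,d\bar\mu_1<\infty$ for all $0<s<q$. A law $\nu$ on $\mathbb R$ has a *power tail of index $q$* if $t^q\nu(|x|>t)$ has a positive finite limit as $t\to\infty$. We write $\mathcal S(\nu)$ for the stationary ergodic distributions with marginal $\nu$.

### 2.2 The Approximation Error at Zero Rate

**Definition 2.** For $k\ge1$, the weak and strong $k$-term errors are
$$d_p(k,\mu)=\inf\Big\{d\geq 0:\lim_{n}\mu\big(\tilde\sigma_p(k,X^n)\le d\big)=1\Big\},\qquad e_p(k,\mu)=\limsup_{n}\tilde\sigma_p(k,X^n).$$

**Lemma 1.** If $\mu$ is AMS and ergodic and $\bar\mu_1\ne\delta_0$, then $e_p(k,\mu)$ is almost surely constant, and
$$e_p(k,\mu)=e_p(k,\bar\mu)\ge d_p(k,\bar\mu).$$

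The proof is in Appendix A.

## 3. A Fixed Number of Coefficients

For $0<q<p$ we use the notation
$$\gamma=\frac pq>1,\qquad C_{p,q}=\left(\frac{1-2^{1-\gamma}}{(\gamma-1)(\ln2)^{\gamma}}\right)^{1/p}.$$
The inequality $1-e^{-x}\ge xe^{-x/2}$, at $x=(\gamma-1)\ln2$, gives $C_{p,q}^p\ge(\sqrt2\ln2)^{1-\gamma}>1$.

### 3.1 Main Results

**Theorem 1.** Let $0<q<p$ and $\mu\in\mathcal M_q$. Then:

i) For every $k\ge1$,
$$e_p(k,\mu)\ge d_p(k,\bar\mu)\ge(k+1)^{1/p-1/q}.$$

ii) Moreover,
$$\limsup_{k\to\infty}k^{1/q-1/p}e_p(k,\mu)\ge\limsup_{k\to\infty}k^{1/q-1/p}d_p(k,\bar\mu)\ge C_{p,q}.$$

**Theorem 2.** Let $0<q<p$.

i) For each $k\ge1$ there is a stationary process in $\mathcal M_q$ such that, almost surely, $\tilde\sigma_p(k,X^n)\le(k+1)^{1/p-1/q}$ for all $n$.

ii) If $\nu$ has a power tail of index $q$, then
$$\inf_{\mu\in\mathcal S(\nu)}e_p(k,\mu)=(k+1)^{1/p-1/q}\quad\text{for every }k\ge1,$$
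$$\inf_{\mu\in\mathcal S(\nu)}\ \limsup_{k\to\infty}k^{1/q-1/p}e_p(k,\mu)=C_{p,q}.$$

The proofs are in Sections 7 and 8.

### 3.2 Analysis and Interpretations of Theorems 1 and 2

1. Stechkin's inequality states that $\sigma_p(k,x)\le(k+1)^{1/p-1/q}\|x\|_{\ell_q}$. In Theorem 1 the same factor appears as a lower bound, with the error normalized by the $\ell_p$-norm.

2. Dependence can improve compressibility. For an i.i.d. process with a power tail of index $q$, the variable $\tilde\sigma_p(k,X^n)^p$ converges in law to $\sum_{j>k}\Gamma_j^{-\gamma}/\sum_{j\geq 1}\Gamma_j^{-\gamma}$, where the $\Gamma_j$ are Poisson arrival times [6]. This limit exceeds any number below $1$ with positive probability. Hence $d_p=e_p=1$ for every $k$, which is the worst possible value.

3. Suppose that a non-zero stationary ergodic process has $\tilde\sigma_p(k,X^n)\to0$ in probability for some fixed $k$. By Theorem 1, it has no finite moment of positive order.

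4. The critical number of terms $\tilde\kappa_p(d,\epsilon,\mu_n)$ of [1, 4] is the least $k\geq1$ with $\mu(\tilde\sigma_p(k,X^n)\le d)\ge1-\epsilon$. For $d\in(0,1)$, the two theorems give
$$\min_{\mu\in\mathcal M_q\text{ stationary}}\ \sup_{\epsilon>0}\ \limsup_{n}\tilde\kappa_p(d,\epsilon,\mu_n)=\big\lceil d^{-pq/(p-q)}\big\rceil-1.$$
Indeed, if the supremum equals $k<\infty$, then $d\ge d_p(k,\mu)$ and Theorem 1 i) applies. Theorem 2 i) gives equality.

5. For a Cauchy marginal and $p=2$, securing a relative error of $10\%$ with probability tending to one takes at least $99$ coefficients, under every stationary ergodic dependence. Here $C_{2,1}=1/(\sqrt2\ln2)$.

## 4. A Growing Number of Coefficients

### 4.1 Main Result

**Theorem 3.** Let $p>0$.

i) Let $\mathbf X$ be AMS and ergodic, with $\int|x|^p\,d\bar\mu_1=\infty$ and $\bar\mu_1(|x|>t)=O(t^{-p})$. For every $\theta\in(0,1)$,
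$$\limsup_n\tilde\sigma_p(\lfloor n^\theta\rfloor,X^n)\ge(1-\theta)^{1/p}\quad\text{almost surely}.$$
Equality holds for every i.i.d. process with a power tail of index $p$.

ii) Let $\nu\ne\delta_0$ be any law on $\mathbb R$, and let $k_n=o(n)$ be positive integers. There is a stationary coding of an i.i.d. process, with marginal $\nu$, such that $\tilde\sigma_p(k_n,X^n)\to1$ almost surely.

The proof is in Section 9.

### 4.2 Analysis and Interpretations of Theorem 3

The processes in part i) are $\ell_p$-compressible by [4, Theorem 2]. Nevertheless, keeping their error eventually below $d$ with $n^\theta$ terms requires $\theta\ge1-d^p$. At this tail index independence is optimal, in contrast with Section 3.

Part ii) is an instance of the familiar phenomenon of arbitrarily slow convergence in ergodic theory; compare [8, Remark 6]. It shows that the assumption $r>0$ in [4] cannot be replaced by any prescribed sublinear budget, however heavy the tail.

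## 5. Summary and Discussion of the Results

At a positive rate, the stationary marginal of an AMS ergodic process determines its approximation error [4]. At zero rate it no longer does, but it still imposes a lower bound. We have found the exact bound for power tails of index $q<p$ with a fixed budget, and for index $p$ with a polynomial budget.

All lower bounds concern upper limits in $n$, so they do not exclude smaller errors along special block lengths. We have not determined whether the infima in Theorem 2 ii) are attained.

## 6. On the Construction of Extremal Processes

Let $0<q<p$. We construct two families of non-negative stationary ergodic processes $\mathbf Z$. Both satisfy
$$\mathbb P(Z_1>t)=O(t^{-q}),\qquad\liminf_n n^{-\gamma}\sum_{i\le n}Z_i^p>0\quad\text{a.s.}\tag{1}$$
We write $e_p(k,\mathbf Z)$ for the strong error of the distribution of $\mathbf Z$.

### 6.1 Ruler Processes

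Fix $k\geq1$ and put $b=k+1$. Let $\omega$ have Haar distribution on the $b$-adic integers $\varprojlim\mathbb Z/b^j\mathbb Z$. Let $v_i$ be the largest $j$ such that $b^j$ divides $\omega+i$, and set
$$Z_i=(b^{\gamma v_i}-1)^{1/p}.$$
Adding $1$ is an ergodic measure-preserving map, so $\mathbf Z$ is stationary and ergodic. We have $\mathbb P(v_i\ge j)=b^{-j}$, and some $i\le n$ has $b^{v_i}>n/b$. This gives (1).

**Proposition 1.** Almost surely, $\tilde\sigma_p(k,Z^n)^p\le b^{1-\gamma}$ for all $n$.

*Proof.* Let $N_j=\#\{i\le n:v_i\ge j\}$ and $c_j=b^{\gamma j}-b^{\gamma(j-1)}$. One of every $b$ consecutive multiples of $b^j$ is a multiple of $b^{j+1}$. Hence $N_j-k\le bN_{j+1}$. Summing by levels and using $c_j=b^{-\gamma}c_{j+1}$,
$$R_{k,n}=\sum_{j\ge1}c_j(N_j-k)_+\le b^{1-\gamma}\sum_{j\ge1}c_{j+1}N_{j+1}\le b^{1-\gamma}S_n.\qquad\square$$

### 6.2 Nearly Balanced Splitting

The second construction is a stationary version of Kakutani's splitting procedure [13], with a ratio close to $1/2$. Fix $m\ge1$, and let $\lambda>1$ solve $\lambda^{-m}+\lambda^{-m-1}=1$.

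Define words $u_j$ whose letters are positive integers. For $j\le0$ the word $u_j$ is empty. For $j\ge1$ it is the concatenation
$$u_j=u_{j-m}\ \,j\ \,u_{j-m-1}.$$
Let $L_j=|u_j|+1$, so that $L_j=L_{j-m}+L_{j-m-1}$ for $j\ge1$. Then
$$\sum_{j\geq1}|u_j|z^j=\frac{z}{(1-z)(1-z^m-z^{m+1})}.$$
The only pole of smallest modulus is the simple pole $1/\lambda$. Consequently,
$$L_j\sim c\lambda^j,\qquad c=\frac1{(\lambda-1)(m+\lambda^{-m-1})}.\tag{2}$$
Put $\Delta=1-\lambda^{-m\gamma}-\lambda^{-(m+1)\gamma}>0$. Call a word *admissible* if it occurs as a block of consecutive letters in some $u_j$.

**Lemma 2.** For every $\eta>0$ there is an integer $K$ such that every admissible word $(a_1,\dots,a_n)$ satisfies:

i) $\#\{i:a_i>t\}\le(1+\eta)n\lambda^{-t}+K$ for all integers $t\ge0$;

ii) $(1+\eta)c^\gamma\Delta\sum_i\lambda^{\gamma a_i}\ge n^\gamma-Kn$.

The proof is in Appendix B.

Each of the words $u_m,u_{2m},\dots$ is a prefix of the next, so they define an infinite word. Its orbit closure in the compact space $(\mathbb N\cup\{\infty\})^{\mathbb N}$ carries an ergodic shift-invariant probability. Let $(A_i)$ have this law.

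Lemma 2 i) passes to the closure, because the set of letters exceeding $t$ is both open and closed. It gives $\mathbb P(A_1>t)\le\lambda^{-t}$. Thus all letters are almost surely finite, and all finite blocks are almost surely admissible. Set
$$Z_i=\lambda^{A_i/q}.$$
The tail bound and Lemma 2 ii) give (1).

**Proposition 2.** This process satisfies
$$\limsup_kk^{\gamma-1}e_p(k,\mathbf Z)^p\le\frac{(\lambda c)^\gamma\Delta}{\gamma-1},$$
and the right side tends to $C_{p,q}^p$ as $m\to\infty$.

*Proof.* Let $a$ be the $i$-th largest of $A_1,\dots,A_n$, where $i>K$. Lemma 2 i), with $t=a-1$, gives $\lambda^a\le(1+\eta)\lambda n/(i-K)$. Hence, for $k>K$,
$$R_{k,n}\le\big((1+\eta)\lambda n\big)^\gamma\,\frac{(k-K)^{1-\gamma}}{\gamma-1}.$$
Lemma 2 ii) gives $\liminf_n n^{-\gamma}S_n\ge1/(c^\gamma\Delta)$. Divide, and let $n\to\infty$, then $k\to\infty$, then $\eta\to0$. This proves the bound.

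Finally, $\lambda^m<2<\lambda^{m+1}$. As $m\to\infty$, it follows that $\lambda\to1$, $c\to1/\ln2$ and $\Delta\to1-2^{1-\gamma}$. $\square$

### 6.3 Prescribing the Marginal

The next two lemmas are proved in Appendix C. The first delays large values by placing them in long, rare clusters. The second uses this to change the marginal at little cost.

**Lemma 3.** For every law $\nu$ on $\mathbb R$ and every sequence $a_n\to\infty$, there is a stationary coding $\mathbf V$ of an i.i.d. process, with marginal $\nu$, such that almost surely $\max_{i\le n}|V_i|\le a_n$ for all large $n$.

**Lemma 4.** Let $\mathbf Z\ge0$ be stationary and ergodic and satisfy (1). Let $\nu$ have a power tail of index $q$. For every $\epsilon>0$ there is $\mu\in\mathcal S(\nu)$ such that $e_p(k,\mu)\le(1+\epsilon)^2e_p(k,\mathbf Z)$ for all $k$.

## 7. Proof of Theorem 1

### 7.1 Preliminaries

Let $t=(t_1,t_2,\dots)\in[0,1]^{\mathbb N}$. Its first $k$ points divide $[0,1]$ into $k+1$ gaps, of lengths $g_0,\dots,g_k\ge0$. Put
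$$G_k^\beta(t)=\sum_{j=0}^kg_j^\beta.$$
This is jointly continuous in $t$ and $\beta\geq1$.

**Lemma 5.** For every $t$,
$$G_k^\gamma(t)\ge(k+1)^{1-\gamma}\quad\text{for all }k,\qquad\limsup_kk^{\gamma-1}G_k^\gamma(t)\ge C_{p,q}^p.$$

The proof is in Appendix D. The second bound is a power-sum analogue of the theorem of de Bruijn and Erdős [10] that $\limsup_kk\max_jg_j\ge1/\ln2$.

By Lemmas 1 and 5, Theorem 1 follows from the next statement, applied to $\bar\mu$.

**Proposition 3.** If $0<q<p$ and $\mu\in\mathcal M_q$ is stationary, there is $t\in[0,1]^{\mathbb N}$ such that $d_p(k,\mu)^p\ge G_k^\gamma(t)$ for all $k\geq1$.

The idea is to find an interval $I$ and a probability $Q$ on it such that $S(J)\ge Q(J)^\beta S(I)$ for every subinterval $J$, with $\beta$ close to $\gamma$. The largest coefficients then cut $I$ into pieces whose energies are bounded below by powers of their masses.

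We find $I$ by the standard device of minimizing a density ratio. The minimizer could be an atypical interval, about which convergence in probability says nothing. Suitable weights exclude this possibility.

### 7.2 Main Argument

Fix an integer $K\geq1$, a number $\epsilon\in(0,1/4)$, and $\beta>\gamma$. Choose $\alpha\in(0,1/3)$ with $\beta(1-3\alpha)>\gamma$, and put $\eta=\epsilon^{1/\alpha}<1/4$. Choose $\delta>0$ with $\rho=\mathbb P(|X_1|^p\ge\delta)>0$.

**Step 1: Bad scales are rare.** Call an interval $I$ *good* if
$$R_k(I)\le\big(d_p(k,\mu)^p+\epsilon\big)S(I)\qquad\text{for }k=1,\dots,K.$$
By stationarity, an interval of length $n$ fails to be good with a probability $\pi_n$ that tends to zero.

Call $I$ *bad* if no good interval can be obtained by deleting at most $\eta|I|$ points from each of its ends. The *scale* of $I$ is $s(I)=\lceil\log_2|I|\rceil$. For $s\geq1$, let $B_{i,s}$ be the event that $i$ lies in a bad interval of scale $s$.

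On $B_{i,s}$, at least $\eta^24^{s-1}$ subintervals of $(i-2^s,i+2^s)\cap\mathbb N$ have length greater than $2^{s-2}$ and are not good. That range has fewer than $4^{s+1}$ subintervals. Markov's inequality gives
$$\sup_i\mathbb P(B_{i,s})\le16\eta^{-2}\sup_{n>2^{s-2}}\pi_n\longrightarrow0.$$
Thus $b_s(i)=\sum_{r=1}^s\mathbf 1_{B_{i,r}}$, with $b_0(i)=0$, satisfies $\sup_i\mathbb E\,b_s(i)=o(s)$.

**Step 2: An extremal interval.** Define
$$w_s(i)=3^{-b_s(i)}\mathbf 1\{|X_i|^p\ge\delta\},\qquad W(I)=|I|^{-\alpha}\sum_{i\in I}w_{s(I)}(i).$$
The weights $w_s(i)$ are non-increasing in $s$.

Let $n=2^s$. By Step 1, $\mathbb P(w_s(i)\ge n^{-\alpha})\ge\rho-o(1)$ uniformly in $i$. The fraction of indices $i\le n$ with this property lies in $[0,1]$. For large $n$, it is therefore at least $\rho/2$ with probability greater than $\rho/3$. On that event,
$$W([1,n])\ge\tfrac\rho2\,n^{1-2\alpha}.\tag{3}$$

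Put $u=1/(\beta(1-3\alpha))$. Then $u<1$ and $pu<q$, so $\mathbb ES_n^u\le n\,\mathbb E|X_1|^{pu}=O(n)$. Hence there is a constant $A$, independent of $n$, such that
$$S_n^{1/\beta}\le An^{1-3\alpha}\tag{4}$$
with probability greater than $1-\rho/3$.

For large $n$, fix an outcome satisfying (3) and (4). Among the intervals $I\subset[1,n]$ with $W(I)>0$, choose one that minimizes $S(I)^{1/\beta}/W(I)$. Since $S(I)\ge\delta$ and $W(I)\le|I|$,
$$\frac{\delta^{1/\beta}}{|I|}\le\frac{S(I)^{1/\beta}}{W(I)}\le\frac{2A}\rho\,n^{-\alpha}.$$
Taking $n$ large enough therefore ensures $|I|\ge\max(2K,1/\eta)$.

Let $Q$ be the probability on $I$ proportional to $w_{s(I)}$. Minimality and the monotonicity of the weights give, for every non-empty subinterval $J\subset I$,
$$1\ge\left(\frac{S(J)}{S(I)}\right)^{1/\beta}\ge\frac{W(J)}{W(I)}\ge\left(\frac{|I|}{|J|}\right)^{\alpha}Q(J).\tag{5}$$
In particular,
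$$S(J)\ge Q(J)^\beta S(I),\qquad Q(J)\le(|J|/|I|)^\alpha.\tag{6}$$

**Step 3: The extremal interval is not bad.** Suppose that it is, and let $s=s(I)$. Then $w_{s-1}=3w_s$ throughout $I$. Split $I$ into two intervals of length at most $2^{s-1}$. One of them, $J$, has $Q(J)\ge1/2$. Since $s(J)\le s-1$, we obtain $W(J)\ge\frac32W(I)$. This contradicts (5).

Hence a good interval $I'$ is obtained by deleting at most $\eta|I|$ points from each end of $I$. By (6), each deleted end and each single point has $Q$-mass at most $\eta^\alpha=\epsilon$.

**Step 4: Passing to gaps.** Let $i_1,\dots,i_K$ be the positions of the $K$ largest values of $|X_i|$ in $I'$, in decreasing order of value. Break ties arbitrarily, and put
$$t_j=Q(\{i\in I:i<i_j\}).$$

For $k\le K$, deleting $i_1,\dots,i_k$ from $I'$ leaves $k+1$ intervals $J_0,\dots,J_k$, possibly empty. The corresponding gap length $g_j$ exceeds $Q(J_j)$ by at most the mass of one point and one deleted end. Thus $Q(J_j)\ge g_j-2\epsilon$. Since $I'$ is good, (6) gives
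$$d_p(k,\mu)^p+\epsilon\ \ge\ \frac{R_k(I')}{S(I)}\ =\ \sum_{j=0}^k\frac{S(J_j)}{S(I)}\ \ge\ G_k^\beta(t)-2\beta(k+1)\epsilon.$$

Extend $(t_1,\dots,t_K)$ arbitrarily to an infinite sequence. Now let $K\to\infty$, $\epsilon\to0$ and $\beta\downarrow\gamma$. By compactness of $[0,1]^{\mathbb N}$, the resulting sequences have a limit point. By continuity, it satisfies Proposition 3. $\square$

## 8. Proof of Theorem 2

Part i) is Proposition 1, since $b^{(1-\gamma)/p}=(k+1)^{1/p-1/q}$ and (1) places the process in $\mathcal M_q$.

For part ii), we have $\mathcal S(\nu)\subset\mathcal M_q$, so Theorem 1 gives both lower bounds. Applying Lemma 4 to the ruler process and letting $\epsilon\to0$ gives the first equality. Applying it to the process of Proposition 2, and letting $\epsilon\to0$ and $m\to\infty$, gives the second. $\square$

## 9. Proof of Theorem 3

Write $Y_i=|X_i|^p$.

### 9.1 The Lower Bound in Part i)

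We first work under $\bar\mu$, where $\mathbb P(Y_1>t)\le c/t$ for some $c$ and all $t>0$. Put
$$A_n=S_n/n,\qquad g(n)=\mathbb E\ln(1+A_n),\qquad D_n=\tilde\sigma_p(\lfloor n^\theta\rfloor,X^n)^p.$$
The ergodic theorem gives $A_n\to\infty$ almost surely. Splitting each $Y_i$ at height $n$ and using the subadditivity of $\ln(1+x)$,
$$g(n)\le\ln\big(1+\mathbb E\min(Y_1,n)\big)+n\,\mathbb E\ln\Big(1+\frac{(Y_1-n)_+}n\Big)\le\ln(2+c\ln n)+c.\tag{7}$$

Fix $\theta'\in(\theta,1)$ and let $n_j=2^{\lfloor(1-\theta')^{-j}\rfloor}$. Put $n=n_{j+1}$ and $k=\lfloor n^\theta\rfloor$. Divide $[1,n]$ into $M=n/n_j\ge n^{\theta'}/2$ blocks of length $n_j$. Then $f=k/M\to0$ as $j\to\infty$.

For large $j$, select $k$ blocks that together contain the $k$ largest terms. The mean of the $Y_i$ over the selected blocks is at most $A_n/f$. Over the other blocks it is at most $D_nA_n/(1-f)$. If $A^{(l)}$ is the mean over block $l$, concavity gives
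$$\begin{aligned}\frac1M\sum_l\ln(1+A^{(l)})&\le h(f)+f\ln(1+A_n)+(1-f)\ln(1+D_nA_n)\\&\le h(f)+\ln(1+A_n)+(1-f)\ln\Big(D_n+\frac1{1+A_n}\Big).\end{aligned}$$
Take expectations. Stationarity and Jensen's inequality yield
$$g(n_j)-g(n_{j+1})\le h(f)+(1-f)\ln\big(\mathbb ED_{n_{j+1}}+o(1)\big).$$

For any $D>\limsup_n\mathbb ED_n$, it follows that $g(n_{j+1})-g(n_j)\ge\ln(1/D)$ for all large $j$. But (7) gives $g(n_j)\le j\ln\frac1{1-\theta'}+O(1)$. Hence $D\ge1-\theta'$. Letting $\theta'\downarrow\theta$, we obtain
$$\limsup_n\mathbb ED_n\ge1-\theta\qquad\text{for every }\theta\in(0,1).\tag{8}$$

To return to $\mu$, define
$$F(x)=\sup_{\theta<\theta'<1}\ \limsup_n\tilde\sigma_p(\lfloor n^{\theta'}\rfloor,x^n)^p.$$
If $\theta''<\theta'$, then $(n+1)^{\theta''}\le n^{\theta'}$ for large $n$. Together with (9) in Appendix A and monotonicity in $k$, this shows that $F$ is shift-invariant on $\{\sum|x_i|^p=\infty\}$. Thus $F$ equals the same constant almost surely under $\mu$ and $\bar\mu$.

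By (8) and Fatou's lemma, this constant is at least $1-\theta'$ for every $\theta'\in(\theta,1)$. Since $\limsup_nD_n\ge F$, the lower bound follows.

### 9.2 Equality for i.i.d. Processes

Suppose that the $Y_i$ are i.i.d. with $\mathbb P(Y_1>t)\sim c/t$. For $0<a<1$, let
$$T_n(a)=\sum_{i\le n}Y_i\mathbf 1\{Y_i\le n^a\}.$$
Its mean is asymptotic to $ca\,n\ln n$, and its variance is $O(n^{1+a})$. Apply Chebyshev's inequality and the Borel–Cantelli lemma along $n_j=j^M$, with $M$ a large integer. Since $T_n(a)$ is non-decreasing in $n$, we obtain $T_n(a)\sim ca\,n\ln n$ almost surely.

Let $1-\theta<a<a'<1$. By Markov's inequality, the number of $i\le n_{j+1}$ with $Y_i>n_j^a$ exceeds $\lfloor n_j^\theta\rfloor$ with probability $O(n_j^{1-a-\theta})$. This is summable for large $M$.

Therefore, almost surely, $R_{\lfloor n^\theta\rfloor,n}\le T_n(a)$ for all large $n$. Also $S_n\ge T_n(a')$, so $\limsup_nD_n\le a/a'$. Let $a\downarrow1-\theta$ and $a'\uparrow1$.

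### 9.3 Part ii)

Apply Lemma 3 with $a_n=(n/k_n)^{1/(2p)}$. The resulting process is ergodic and $\nu\ne\delta_0$, so $\liminf_nS_n/n>0$ almost surely. For large $n$,
$$1-\tilde\sigma_p(k_n,X^n)^p\le\frac{k_na_n^p}{S_n}=\frac{\sqrt{nk_n}}{S_n}\longrightarrow0.\qquad\square$$

## Appendix A. Proof of Lemma 1

The invariant set $\{\sum|x_i|^p=\infty\}$ has $\bar\mu$-probability one by the ergodic theorem. Hence it has $\mu$-probability one. Deleting $x_1$ changes both $S$ and $R_k$ by at most $|x_1|^p$. On this set, therefore,
$$\sup_k\big|\tilde\sigma_p(k,(Tx)^n)^p-\tilde\sigma_p(k,x^{n+1})^p\big|\longrightarrow0.\tag{9}$$
So $\limsup_n\tilde\sigma_p(k,x^n)$ is invariant there, and it equals the same constant almost surely under $\mu$ and $\bar\mu$. Every $d$ above this constant satisfies $\bar\mu(\tilde\sigma_p(k,X^n)\le d)\to1$. $\square$

## Appendix B. Proof of Lemma 2

**Proof of i).** By induction, $u_j$ contains exactly $L_{j-t}-1$ letters greater than $t$. By (2), we can choose $s\ge m$ such that
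$$L_i\le(1+\eta)\lambda^{-t}L_{i+t}\qquad\text{for all }i\ge s-m,\ t\ge0.$$

An admissible word lies in some $u_N$ with $N>t+s$. Cut $u_N$ at its letters greater than $t+s$. The pieces are words $u_j$ with $t+s-m\le j\le t+s$.

A piece together with the following cut letter forms a segment of length $L_j$. This segment contains $L_{j-t}\le(1+\eta)\lambda^{-t}L_j$ letters greater than $t$. Our word consists of complete segments and at most two incomplete ones. Thus i) holds for any $K\ge2\max_{i\le s}L_i$.

**Proof of ii).** Put
$$y(j)=L_j^\gamma-L_{j-m}^\gamma-L_{j-m-1}^\gamma,\qquad\phi(x)=x^\gamma-x.$$
We claim that every block $(a_1,\dots,a_n)$ of $u_j$ satisfies $\sum_iy(a_i)\ge\phi(n+1)$.

The empty block satisfies the claim, and we use induction on $j$. A block that avoids the letter $j$ lies in $u_{j-m}$ or $u_{j-m-1}$, so the induction hypothesis applies.

Otherwise, the block has $l-1$ letters to the left of $j$ and $r-1$ to the right, where $l\le L_{j-m}$, $r\le L_{j-m-1}$ and $l+r=n+1$. The function $(l+r)^\gamma-l^\gamma-r^\gamma$ increases in each variable. Hence
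$$y(j)\ge\phi(l+r)-\phi(l)-\phi(r).$$
Adding the bounds for the two sides proves the claim.

By (2), there is $C$ such that $y(j)\le(1+\eta)c^\gamma\Delta\lambda^{\gamma j}+C$ for all $j\geq1$. This gives ii) for $K\ge C+2$. $\square$

## Appendix C. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Let $\psi$ be the quantile function of $|x|$ under $\nu$. Choose integers $1\le N_1<N_2<\cdots$ such that $a_n\ge\psi(1-2^{-j-1})$ for all $n\ge N_j$. Let $U_i,U_i'$ be independent uniform variables on $(0,1)$.

Let $M_i$ be the largest $j\ge1$ for which
$$\min_{i\le l<i+N_{j+1}}U_l\le2^{-j}/N_{j+1},$$
and let $M_i=0$ if there is none. The displayed event has probability between $2^{-j-1}$ and $2^{-j}$. So $M_i$ is almost surely finite, and $\mathbb P(M_i\ge j)\ge2^{-j-1}$.

On $\{M_i=j\}$, set $\xi_i=\mathbb P(M_1<j)+U_i'\,\mathbb P(M_1=j)$. Then $\xi_i$ is uniform. Put $|V_i|=\psi(\xi_i)$, and draw the sign from its conditional law under $\nu$, using a further independent uniform variable. This is a stationary coding of an i.i.d. process, with marginal $\nu$. Moreover, $M_i<j$ implies $|V_i|\le\psi(1-2^{-j-1})$.

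The event $\{\min_{l<2N_{j+1}}U_l\le2^{-j}/N_{j+1}\}$ has probability at most $2^{1-j}$. Almost surely it fails for all large $j$. For all large $j$, it follows that $M_i<j$ for every $i\le N_{j+1}$. This gives $\max_{i\le n}|V_i|\le a_n$ for $N_j\le n<N_{j+1}$. $\square$

**Proof of Lemma 4.** The quantity $t^q\nu(t<|x|\le(1+\epsilon)t)$ has a positive limit. Rescaling $\mathbf Z$ does not change its relative errors. We may therefore assume that, for some $\tau_0>0$,
$$\mathbb P(Z_1>t)\le\tfrac12\nu\big(t<|x|\le(1+\epsilon)t\big)\qquad\text{for all }t\ge\tau_0.$$

For $j\geq0$, put $\tau_j=(1+\epsilon)^j\tau_0$ and $\pi_j=\mathbb P(\tau_j<Z_1\le\tau_{j+1})$. Let $\nu_j$ be $\nu$ conditioned on $\{\tau_j<|x|\le\tau_{j+1}\}$. Then $\nu-\sum_j\pi_j\nu_j$ is a positive measure of mass $\mathbb P(Z_1\le\tau_0)\ge1/2$. Call its normalization $\nu'$.

Take $\mathbf V$ from Lemma 3, independent of $\mathbf Z$, with marginal $\nu'$ and $a_n=\ln n$. If $Z_i\le\tau_0$, set $X_i=V_i$. If $\tau_j<Z_i\le\tau_{j+1}$, draw $X_i$ from $\nu_j$ using a fresh independent uniform variable.

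Then $\mathbf X$ has marginal $\nu$. It is stationary and ergodic, being a stationary coding of the product of an ergodic process and an independent i.i.d. process. By construction,
$$(1+\epsilon)^{-p}Z_i^p-\tau_0^p\le|X_i|^p\le(1+\epsilon)^pZ_i^p+|V_i|^p.$$
Summed over $i\le n$, the additive terms are $O(n\ln^pn)$. By (1), this is $o(\sum_{i\le n}Z_i^p)$. Apply the upper bound to $R_{k,n}$ and the lower bound to $S_n$ to conclude. $\square$

## Appendix D. Proof of Lemma 5

The first bound is Jensen's inequality. For the second, we begin by proving
$$\left(\frac{h(a)}{\ln2}\right)^{\gamma}\le\frac{1-a^\gamma-(1-a)^\gamma}{1-2^{1-\gamma}}\qquad(0\le a\le1,\ \gamma>1).\tag{10}$$

By symmetry and continuity, assume $0<a<1/2$. Put $u=h(a)/\ln2$. Strict concavity gives $2a<u<1$. Inequality (10) says that $F(\gamma)\ge0$, where
$$F(s)=1-(1-a)^s-u^s+2(u/2)^s-a^s.$$

We use Laguerre's rule of signs [14]: a non-zero sum $\sum c_ib_i^s$ with $b_1>b_2>\dots>0$ has at most as many real zeros, counted with multiplicity, as the sequence $(c_i)$ has sign changes. Here $1-a$ and $u$ both lie strictly between $u/2$ and $1$, and $u/2>a$. So there are three sign changes.

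Direct calculation gives $F(0)=F(1)=0$ and $F'(1)=h(a)-u\ln2=0$. These account for all three zeros. Since $F(s)\to1$ as $s\to\infty$, we have $F>0$ on $(1,\infty)$. This proves (10).

Now write $G_k=G_k^\gamma(t)$, and let $H_k=-\sum_jg_j\ln g_j$ be the entropy of the gaps after $k$ points. Thus $G_0=1$ and $H_0=0$. Suppose that $G_k\le Bk^{1-\gamma}$ for all large $k$. By Jensen's inequality,
$$H_k\ge-\frac{\ln G_k}{\gamma-1}\ge\ln k-O(1).\tag{11}$$

The $j$-th point splits a gap of some length $g$ in proportions $a$ and $1-a$. It raises the entropy by $g\,h(a)$, and it lowers the power sum by
$$\delta_j=G_{j-1}-G_j=g^\gamma\big(1-a^\gamma-(1-a)^\gamma\big).$$
By (10) and Hölder's inequality,
$$H_k^\gamma\le\frac{(\ln2)^\gamma}{1-2^{1-\gamma}}\Big(\sum_{j=1}^k\delta_j^{1/\gamma}\Big)^{\gamma}\le\frac{(\ln2)^\gamma}{1-2^{1-\gamma}}\Big(\sum_{j=1}^kj^{\gamma-1}\delta_j\Big)\Big(\sum_{j=1}^k\frac1j\Big)^{\gamma-1}.$$
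Summation by parts gives
$$\sum_{j=1}^kj^{\gamma-1}\delta_j\le\sum_{j=0}^{k-1}\big((j+1)^{\gamma-1}-j^{\gamma-1}\big)G_j\le\big(B(\gamma-1)+o(1)\big)\ln k.$$
Comparing with (11), we obtain $B(\gamma-1)(\ln2)^\gamma\ge1-2^{1-\gamma}$, that is, $B\ge C_{p,q}^p$. $\square$
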